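# The critical bandwidth of the regularized particle filter for a scalar parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the regularized particle filter learns a static scalar parameter with a fixed number $N$ of particles. Multinomial resampling is triggered when the effective sample size falls to $\tau N$, and the kernel variance is $\alpha$ times the variance of the particles. For $\alpha=a/\sqrt{\log N}$, with $a>0$ fixed and $N$ large, we prove a phase transition at
$$a_c=\sqrt{\log(1/\tau)/6}.$$
In the linear Gaussian model, monitored in continuous time, the filter almost surely freezes at a wrong value if $a<a_c$. If $a>a_c$, it almost surely converges to the true value at the parametric rate, up to logarithms. The same constant appears for regular non-linear models with i.i.d. observations in discrete time. Below it the filter almost surely fails to converge to the true value, and above it the filter almost surely does not collapse onto a wrong one.

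## 1. Introduction

Particle filters are attractive for online parameter estimation because their cost per observation stays bounded. A static parameter, however, has no dynamics with which to renew the particles [7]. The regularized particle filter (RPF) [12] therefore perturbs each resampled particle with a kernel whose variance is a fraction $\alpha$ of the variance of the cloud. The purpose of this paper is to find how large $\alpha$ must be for a finite cloud to keep learning forever.

Carmier, Kyrgyzov and Cournède [1] analyzed the RPF in the linear Gaussian model, keeping the bandwidth but neglecting the Monte Carlo error. Resampling at every step then creates an error floor. Resampling only when the effective sample size (ESS) falls below $\tau N$ makes the resampling times geometrically spaced, as in [3], and they concluded that this restores the optimal rate. They also observed numerically that the RPF can recover from a badly centred prior. They left open the question of a criterion for the bandwidth, other than the usual one from density estimation.

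In that approximation the kernel is only a source of bias, so it gives no lower limit on $\alpha$. We show that sampling error imposes one, at
$$\alpha_c=\sqrt{\frac{\log(1/\tau)}{6\log N}}.$$
We work with a scalar parameter, multinomial selection, and $\alpha$ equal to a fixed multiple of $\alpha_c$. The number of particles is large but stays fixed as the observations accumulate. Theorem 1 shows that $\alpha_c$ separates shrinking from growing clouds when the filter is far from the truth. Theorem 2 gives the resulting dichotomy between inconsistency and nearly optimal convergence in the continuously monitored Gaussian model. Theorem 3 treats non-linear models in discrete time.

Earlier guarantees concern different situations. Time-uniform bounds for regularized filters [9] rely on mixing, which a static parameter lacks. The nested particle filter [4] and the methods of [2, 5] use perturbations of prescribed size. Gerber and Heine [6] obtain a nearly parametric rate with a finite support, using a specially designed exploration scheme. In the RPF, as in the Liu–West filter [10], the cloud sets the size of its own perturbations, and this feedback causes the transition.

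The constant can be guessed from population genetics. In the travelling-wave theory of Tsimring, Levine and Kessler [15] (see also [13]), a population whose log-fitness diffuses with coefficient $D$ sustains a log-fitness variance of about $D^{2/3}(24\log N)^{1/3}$. For a Gaussian cloud, the ESS rule fixes this variance at $\log(1/\tau)$, and the kernel gives $2D=\alpha\log(1/\tau)$. Equating the two expressions yields $\alpha_c$. Roberts and Schweinsberg [14] proved related results for a branching Brownian motion. We do not use these results. Here the population is fixed, selection and mutation both depend on the cloud, and the estimates must hold from every initial cloud.

Section 2 describes the algorithm. Section 3 locates the transition, and Sections 4 and 5 apply it to Gaussian and non-linear models. Section 6 concludes, and the technical estimates are proved in two appendices.

## 2. Sequential Monte Carlo setting

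### 2.1 Regularized particle filter

Fix $\tau\in(0,1)$ and $a>0$, and put
$$H=\log N,\qquad \alpha=a/\sqrt H,\qquad \beta=\sqrt{\log(1/\tau)},\qquad a_c=\beta/\sqrt6 .$$
The filter starts with $N$ independent draws $X^i$ from a prior density on $\mathbb R$. Their normalized weights $w^i$ are proportional to the likelihood of the data received since the last resampling.

When $\mathrm{ESS}=1/\sum_i(w^i)^2$ falls to $\tau N$ or below, we call the weighted cloud a *state*. If its mean and variance are $\mu$ and $v$, the filter draws $N$ new, equally weighted particles independently from
$$\sum_i w^i\,\mathcal N(X^i,\alpha v).$$
We write $\mu_k,v_k$ for the moments of the $k$th state, and $s_k=\alpha v_k$. The period between two resamplings is an *epoch*. As in [1], the error relative to the true value $x^*$ is $\mathrm{RMSE}^2=\sum_iw^i(X^i-x^*)^2$.

Let $d$ be the smallest distance between two new particles. For large $N$,
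$$\mathbb E\sum_i(X^i-\mu)^2\le 2Nv,\qquad \mathbb P(d\le u\sqrt{\alpha v})\le N^2u. \tag{1}$$
The variance $v'$ of the next state is at most $\sum_i(X^i-\mu)^2$. It is at least $d^2/4$ if that state has $\mathrm{ESS}\ge2$. When this is always the case,
$$\mathbb E\,(v'/v)^{\pm1/4}\le N^C. \tag{2}$$

### 2.2 Problem statement

A finite cloud occasionally becomes much narrower than its distance to $x^*$. The log-likelihood is then almost linear across the cloud, which travels towards $x^*$ in steps proportional to its width. The question is whether this width grows or shrinks on the way.

This leads to the *log-linear chain*. It resamples as above, but gives the $k$th cloud weights proportional to $e^{\theta_kx}$. With $K_k(p)=\log\big(N^{-1}\sum_ie^{pX_k^i}\big)$, the slope $\theta_k>0$ is the unique solution of
$$K_k(2\theta_k)-2K_k(\theta_k)=\int_0^{2\theta_k}\min(p,2\theta_k-p)\,K_k''(p)\,dp=\beta^2, \tag{3}$$
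which says that $\mathrm{ESS}=\tau N$. The initial state is any weighted cloud with $v_0>0$.

## 3. Theoretical results for a log-linear likelihood

**Theorem 1 (critical bandwidth).** *Let $a\ne a_c$ and $\varsigma=\operatorname{sign}(a-a_c)$. For $N\ge N_0(a,\tau)$ and $n=\lceil H^{20}\rceil$, the log-linear chain satisfies*
$$\varsigma\,\mathbb E\log(v_n/v_0)\ge1$$
*from every initial state. Almost surely, $v_k$ tends exponentially fast to $0$ if $a<a_c$, and to $\infty$ if $a>a_c$.*

In this section and the appendices, constants $c,C$ depend only on $a$ and $\tau$, and $o(1)$ refers to $N\to\infty$, uniformly in the initial state. We set $\lambda=\lceil(\log H)^4\rceil$. We write $A\lesssim B$ for $A\le\lambda^CB$, and $A\asymp B$ for $cB\le A\le CB$.

### 3.1 Variance profile

The quantity $K_k''(p)$ is the variance of the cloud after a tilt by $e^{px}$. Selection shifts this function by $\theta_k$, and the kernel adds $s_k$ to it. For $N$ distinct points, however, $\int_0^\infty pK_k''(p)\,dp=H$, so sampling must remove part of the profile. The next result says that it removes the right end.

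**Proposition 1.** *With probability at least $1-e^{-\lambda/3}$, there are numbers $\sigma_k,T_k>0$ and nonincreasing functions $g_k\ge0$ on $[0,\infty)$, for $5H^{10}\le k\le n$, such that:*

(a) $g_{k+1}=\big(g_k(\cdot+\theta_k)+s_k\big)\mathbf 1_{[0,T_{k+1})}$.

(b) $\int g_k=(1+o(1))\sqrt H\,\sigma_k$, $\ \int pg_k=(1+o(1))H$, *and* $g_k(0)\asymp\sigma_k^2$.

(c) $\theta_k\le C/\sigma_k$, $\ c\sigma_k^2\le v_k\lesssim\sigma_k^2$, *and* $\sigma_j\asymp\sigma_k$ *for* $|j-k|\le\sqrt H$.

(d) *Among any $\sqrt H$ consecutive steps, all but $H^{1/4}$ are regular. This means that $v_k$, $g_k(\theta_k)$ and $\beta^2/\theta_k^2$ all equal $(1+o(1))g_k(0)$.*

The proof is in Appendix A. We now work on this event.

Fix $k_0$ and choose the unit of length so that $\sigma_{k_0}=1$. Rescale slopes by replacing $g_k(p)$ with $g_k(\beta p/\alpha)$ and $\theta_k$ with $\alpha\theta_k/\beta$. Put $\rho=(a/a_c)^2$. Within $\sqrt H$ steps of $k_0$,
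$$g_k(0)\asymp\int g_k\asymp1,\qquad \int pg_k=\frac\rho6+o(1),\qquad \theta_k\le C\alpha,\qquad c\alpha\le s_k\lesssim\alpha .$$
At regular steps, $\theta_k\sim\alpha/\sqrt{g_k(0)}$ and $s_k\sim\alpha g_k(0)$.

We first remove the fluctuations of $\int pg_k$. Define $\gamma_k$ by recursion (a), starting from $\gamma_{k_0}=g_{k_0}$, but choose each cutoff so that $\int p\gamma_k$ is exactly constant.

**Lemma 1.** *Let $\ell_1=\lfloor c_1\sqrt H\rfloor$, with $c_1$ small. For $k_0\le k\le k_0+2\ell_1$, the profiles $\gamma_k$ and $g_k$ agree on a fixed neighbourhood of $0$, and $\sup_p|\int_0^p(\gamma_k-g_k)|=o(1)$. If also $k\ge k_0+\ell_1$, the support of $\gamma_k$ lies in $[0,C]$.*

*Proof.* Both profiles are bounded, so their first moments force their cutoffs to exceed some constant $2p_0>0$. They agree on $[0,p_0]$ while the total shift is below $p_0$, which is ensured by taking $c_1$ small.

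Let $E_k=\sup_p|\int_0^pq(\gamma_k-g_k)(q)\,dq|$. Integration by parts gives $|\int_0^p(\gamma_k-g_k)|\le CE_k$. Hence shifting and adding $s_k$ multiplies $E_k$ by at most $1+C\theta_k$. The cutoffs cap the two cumulative first moments at levels that differ by $o(1)$. Thus $E_{k+1}\le\max\{(1+C\theta_k)E_k,o(1)\}$, and $E_k=o(1)$.

Consider one step, with new cutoff $u$, and let $e=\gamma(\cdot+\theta)\mathbf 1_{[u,\infty)}$ be the part that is erased. Conservation of the first moment reads
$$\int pe=\frac{su^2}2-\theta\int\gamma+O(\theta^2). \tag{4}$$
If $e=0$, then $u\le C$. If $e\neq0$, the support shrinks. If $e\ne0$ at each of the first $\ell_1$ steps, then $\gamma\ge\sum s_k\ge c$ on its support, which again bounds the support. ∎

### 3.2 Lyapunov functions

Define
$$L=\int\gamma,\qquad S=\int\gamma^2,\qquad S_1=\int p\gamma^2,\qquad M=\int p^2\gamma .$$
A change of length scale by a factor $b$ replaces $\gamma$ with $b^2\gamma(b\,\cdot)$. It multiplies these quantities by $b$, $b^3$, $b^2$ and $b^{-1}$.

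Start a new profile every $\ell_1$ steps, and use each during the second half of its life. By Lemma 1, the four functionals are then of order one in local units. They change by $o(1)$ when we switch profiles, as integration by parts shows. By (4), they change by $O(s+\theta)$ in one step. The irregular steps therefore contribute $o(1)$ per $\ell_1$ steps.

Consider a regular step. Normalize $\gamma(0)=1$, put $z=\sqrt{2L}$, and let $u$ be the new cutoff. Use (4), together with $\int e\le u^{-1}\int pe$ and $\int p^2e\ge u\int pe$. Up to errors $o(\alpha)$, which we omit from now on,
$$\Delta L\ge\alpha(\zeta-1),\qquad \text{where }\ \zeta=\tfrac12(u+z^2/u)\ge z,$$
$$\Delta S\le\alpha(z^2-1),\qquad \Delta S_1\le\alpha(\rho/3-S),$$
$$\Delta M\le\frac\alpha3\Big(\frac{3z^2u-u^3}2-\rho\Big)\le\frac\alpha3(z^3-\rho).$$
The key functional is $J=S-\frac83L^3$. For every value of $\rho$,
$$\Delta J\le\alpha\big[z^2-1-2z^4(z-1)\big]=-\alpha(z-1)^2\phi(z), \tag{5}$$
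where $\phi(z)=2z^3+2z^2+2z+1$.

**Below the threshold ($\rho<1$).** Let $m=\int p\gamma$. For any $P>0$, the Cauchy–Schwarz inequality gives
$$PL-m\le\int(P-p)_+\gamma\le\sqrt{P^3S/3}.$$
The choice $P=3m/L$ yields the Carlson-type inequality $L^3\le\frac94mS$. Hence
$$J\ge(1-\rho-o(1))S,\qquad \Delta S_1\le\frac\alpha3\Big(\rho-\frac{z^6}\rho\Big)\le\alpha\big[C(z-1)^2-c\big].$$
For a large constant $A$, (5) shows that $F=\log S_1+A\log J$ satisfies $\Delta F\le-c\alpha$. In fixed units, $F=(2+3A)\log\sigma_k+O(1)$.

**Above the threshold ($\rho>1$).** Let $Q=M+1/(4L)$. Then
$$\Delta Q\le\frac\alpha3\Big[z^3-\rho-\frac{3(\zeta-1)}{z^4}\Big]\le\frac\alpha3\Big[\frac{(z-1)^2\psi(z)}{z^4}-(\rho-1)\Big], \tag{6}$$
where $\psi(z)=z^5+2z^4+3z^3+3z^2+3z+3$. We claim that
$$J\ge0\quad\Longrightarrow\quad\Delta(JQ^3)\le-c\alpha(z-1)^2. \tag{7}$$
If $z\le1$ and $u\ge2$, then $\zeta\ge1$ and $\Delta Q\le0$, so (7) follows from (5). In the other cases, put $X=12J/z^2=6S/L-4z^4\ge0$.

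- If $z\ge1$, then $S\le L$ gives $X\le2$ and $z^4\le3/2$.
- If $z\le1$ and $u\le2$, write $\gamma(p)=\mathbb P(\Lambda>p)$. Up to an error $o(1)$ in the functionals, we may assume $\Lambda\le2$. With $y=z^2$, we have $\mathbb E\Lambda=y/2$ and $\mathbb E\Lambda^2\ge1/3$, so $y\ge1/3$. For an independent copy $\Lambda'$,
$$L-S=\tfrac12\mathbb E|\Lambda-\Lambda'|\ge\tfrac12\operatorname{Var}\Lambda .$$
Up to $o(1)$, it follows that $X\le6-2/y+\frac32y-4y^2\le6y-4y^2\le\frac94$.

In both cases $z\in[0.5,1.11]$. On this interval $\psi\le\frac52\phi$, since this inequality amounts to $2z^5+4z^4+1\le4z^3+4z^2+4z$. Using $Q\ge1/(2z^2)$, we obtain
$$Q\,\Delta J+3J\,\Delta Q\le\frac{\alpha(z-1)^2\phi(z)}{12z^2}\Big(-6+\frac52X\Big).$$
As $\frac52\cdot\frac94<6$, this proves (7).

Now define the $C^1$ function
$$F=\begin{cases}\log Q+AJQ^3,&J\ge0,\\[2pt] -\frac13\log(Q^{-3}-3AJ),&J<0.\end{cases}$$
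For $J<0$, its differential is a positive multiple of $Q^{-4}dQ+A\,dJ$. For large $A$, inequalities (5)–(7) therefore give $\Delta F\le-c\alpha$ in both regions. In fixed units, $F=-\log\sigma_k+O(1)$.

### 3.3 Proof of Theorem 1

Sum the increments of $F$. On the event of Proposition 1, this gives $\varsigma\log(v_n/v_j)\ge H^{19}$ for $j=\lceil6H^{10}\rceil$.

By (2), every increment of $\log v_k$ has conditional $L^2$ norm at most $CH$. The first $j$ steps thus contribute at most $CH^{11}$ to the expectation. The exceptional event contributes at most $CnHe^{-\lambda/6}=o(1)$. This proves the inequality, and the martingale law of large numbers gives the almost sure statement. ∎

Together with (2), the theorem implies that for all small $\kappa>0$, depending on $N$,
$$\mathbb E\,(v_n/v_0)^{-\varsigma\kappa}\le1-\kappa/2. \tag{8}$$

## 4. Theoretical results in the linear Gaussian case

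We now observe $dy_t=x^*dt+dW_t$ and resample as soon as the ESS reaches $\tau N$. This is the stationary model of [1], with unit noise variance and continuous monitoring. It can be run on discrete data by joining their partial sums with independent Brownian bridges.

**Theorem 2.** *Let $a\neq a_c$ and fix $N\ge N_0(a,\tau)$.*

1. *If $a<a_c$, then almost surely all particles converge to a common limit different from $x^*$.*
2. *If $a>a_c$, there is $C_N<\infty$ such that, almost surely, $\mathrm{RMSE}_t\le t^{-1/2}(\log t)^{C_N}$ for all large $t$.*

In this section and the next, constants may depend on $N$. Translate so that $x^*=0$; the filter is then scale invariant. Let $D(x)=-x$ be the mean score. A state is *$\epsilon$-lost* if $\sqrt v\le\epsilon|D(\mu)|$.

**Lemma 2.** *For every small $\kappa>0$ there is $\epsilon>0$ such that, from any $\epsilon$-lost state, the filter satisfies $\mathbb E(v_n/v_0)^{-\varsigma\kappa}\le1-\kappa/4$.*

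*Proof.* By symmetry, assume $D=D(\mu)>0$. By (1), the standardized cloud $(X^i-\mu)/\sqrt v$ is tight in the space of configurations of distinct points, uniformly over states.

After time $u/(D\sqrt v)$, the log-weights equal $u(X^i-\mu)/\sqrt v$, up to a common constant and two errors. The noise contributes $O_{\mathbb P}(\sqrt\epsilon)$ and the curvature $O_{\mathbb P}(\epsilon)$, locally uniformly in $u$.

The ESS of a linear tilt is strictly decreasing in $u$. Hence the next state approaches that of the log-linear chain as $\epsilon\to0$. The laws of the two clouds drawn from these states approach each other in total variation.

We can therefore couple the two chains so that their first $n$ clouds coincide with probability tending to one. The result follows from (8) and the uniform integrability provided by (2). ∎

*Proof of Theorem 2(1).* Start from an $\epsilon'$-lost state, with $\epsilon'\ll\epsilon$. Stop at the first multiple of $n$ at which the state is not $\epsilon$-lost. Summing up to this time, Lemma 2 and (1) give
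$$\mathbb E\sum_k\max_i|X_{k+1}^i-\mu_k|^{2\kappa}\le C\big(\epsilon'|D(\mu_0)|\big)^{2\kappa}.$$
Since $2\kappa\le1$, with probability at least $1/2$ the sum of these displacements is at most $C\epsilon'|D(\mu_0)|$. For small $\epsilon'$ the process is then never stopped, and the particles converge to a point where $D\ne0$.

From any state, the sampling law has mass at least $1/2$ within $2\sqrt v$ of $\mu$. It has mass at most $1/5$ within $\sqrt{\alpha v}/4$ of $x^*$. So for every small $\delta$, some interval of length at most $\delta\sqrt v$ in the first region and outside the second has mass at least $c\delta$.

All particles fall in that interval with probability at least $(c\delta)^N$. For small $\delta$, the next state is then $\epsilon'$-lost. The probability of a wrong limit is thus bounded below from every state, and Lévy's zero–one law shows that it equals one. ∎

For the second part, put
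$$R=\sqrt{\mu^2+v},\qquad U=\max(|\mu|,H^{-3}\sqrt v),\qquad c_*=\tau^2/128,$$
so that $H^{-4}R\le U\le R$. Call a state *near* if $v\ge c_*\mu^2$. The following lemma is proved in Appendix B.

**Lemma 3.** *Let $N$ be large.*

1. *From a state that is not near, $\mathbb EU_1\le U_0$.*
2. *From a near state, there is a stopping index $1\le\nu\le H$ such that $\mathbb E(U_\nu/U_0)^{\kappa_1}\le2/3$, where $\kappa_1=1/(10\log H)$.*

*Proof of Theorem 2(2).* Let $A_k=R_k^2/v_k$. By (1) and (2), $A_k^\kappa$ grows by at most a constant factor per step in conditional mean. When $A_k$ is large, it contracts in conditional mean over $n$ steps. This follows from Lemma 2, because $R_{k+n}/R_k$ is then close to one in probability. The standard drift argument [11] gives $\sup_k\mathbb EA_k^\kappa<\infty$, conditionally on the first state, and geometric tails for the return times to a set $\{A\le C\}$.

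From that set, the sampling density is at least $c/R$ on $[-R,R]$. With probability bounded below, exactly one particle falls in each of $N$ equal subintervals. By Cauchy–Schwarz, a weighting with $\mathrm{ESS}=\tau N$ then gives mass at most $1/2$ to any interval of length $\tau R/4$. The next state is therefore near. By Borel–Cantelli, almost surely every large index $k$ is followed by a near state within $\log^2k$ steps.

Run the chain one step at a time from states that are not near, and by the blocks of Lemma 3 from near states. Along this sequence, $(3/2)^{\#\text{blocks}}U^{\kappa_1}$ is a supermartingale. Inside a block, (1) controls the growth of $R$.

We can start this construction at any index $j$. The maximal inequality and Borel–Cantelli then give, almost surely for all large $j\le k$,
$$R_k\le e^{-\sqrt k},\qquad R_k\le k^CR_j .$$
Similarly, $A_j\le j^C$, and the cloud drawn from state $j$ satisfies $d^2\ge j^{-C}v_j$ and $\max_i|X^i|\le j^CR_j$.

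An epoch lasts at most $2H/d^2$. Indeed, by that time all but two weights are smaller than the largest by a factor $N$. The epoch following state $k$ therefore ends before time $k^C/R_k^2$. During that epoch,
$$\mathrm{RMSE}_t^2\le k^C\min(e^{-2\sqrt k},1/t)\le(\log t)^{2C}/t. \qquad ∎$$

In both parts $R_k$ is bounded, so the resampling times tend to infinity by Lemma 10(1) below.

## 5. Extension to non-linear models

We return to discrete time. Let the observations $y_1,y_2,\dots$ be i.i.d., with a log-likelihood $f(x,y)$ that is finite and $C^2$ in $x\in\mathbb R$. We call the model *regular* if the following two conditions hold.

- For each compact set $\mathcal K$, the envelope $\bar f(y)=\sup_{\mathcal K}(|\partial_xf|+|\partial_x^2f|)$ satisfies $\mathbb Ee^{\kappa_0\bar f(y_1)}<\infty$ for some $\kappa_0>0$.
- The mean score $D(x)=\mathbb E\,\partial_xf(x,y_1)$ vanishes only at $x^*$, and $D'(x^*)<0$.

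The discrete stationary model of [1] is regular.

**Theorem 3.** *Let the model be regular, $a\ne a_c$ and $N\ge N_0(a,\tau)$.*

1. *If $a<a_c$, then almost surely the RMSE does not tend to zero.*
2. *If $a>a_c$, then almost surely the particles do not converge to a common limit different from $x^*$.*

*Proof.* The coupling in Lemma 2 remains valid, uniformly for $\mu$ in a compact set. The noise and curvature errors follow from Kolmogorov's inequality and Taylor's formula. The mesh $|D|\sqrt v$ of the variable $u$ tends to zero with $\epsilon$.

(1) For $a<a_c$, Lemma 2 needs only the upper bound on $v'$, which holds in every model. Also $|D(x)|\ge c|x-x^*|$ on compact sets. The proof of Theorem 2(1) therefore bounds below the probability of a wrong limit, uniformly over states with RMSE at most one.

Almost surely no particle ever equals $x^*$. Convergence of the RMSE to zero thus requires infinitely many such states, and Lévy's law shows that it has probability zero.

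(2) Take a small interval $I$ around a point $x_0\ne x^*$, with $D(x_0)>0$ say. Choose it so that $\mathbb E\inf_I\partial_xf>0$ and every state supported in $I$ is $\epsilon$-lost. We must control the overshoot of the ESS.

Let a cloud in $I$ have diameter $\delta$, and let $y$ be the last observation of its epoch. Just before $y$ the ESS exceeds $2$, so
$$v'\ge\tfrac14d^2e^{-2\delta\bar f(y)}.$$
The epoch has ended once the random walk $\sum\inf_I\partial_xf$ exceeds $2H/d$. Its mean length is therefore at most $C/d$, and Wald's identity gives $\mathbb Ee^{\kappa_0\bar f(y)}\le C/d$, conditionally on the cloud. By Jensen's inequality, for $I$ small,
$$\mathbb Ee^{2\kappa\delta\bar f(y)}\le(C/d)^{2\kappa\delta/\kappa_0}\le C(\delta/d)^\kappa .$$
With (1), this bounds a small negative moment of $v'/v$. The proof of Lemma 2 then gives
$$\mathbb E\big[(v_n/v_0)^{-\kappa};\ \text{all clouds lie in }I\big]\le1-\kappa/4 .$$
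Since $v\le|I|^2$ for a state in $I$, the cloud cannot stay in $I$ forever. Countably many such intervals cover $\mathbb R\setminus\{x^*\}$. ∎

## 6. Conclusions

The optimal rate found in [1] by neglecting sampling error can hold, up to logarithms, or fail completely for a finite cloud. The deciding property is whether a cloud that has lost the truth expands again. This gives a criterion for the bandwidth that is the same for all the regular scalar models considered here. Its scale $(\log N)^{-1/2}$ is far above the density-estimation choice $(4/(3N))^{2/5}$.

Our theorems keep $a$ fixed and give no practical value of $N_0$. They do not cover $a=a_c$, the systematic selection scheme used in [1], or vector parameters. Convergence above the threshold is proved only for the continuously monitored Gaussian model.

## Appendix A. Proof of Proposition 1

### A.1 Sampling estimates

All times in this appendix are at most $2n$. Let $\omega_k(x)=e^{\theta_kx-K_k(\theta_k)}$, so that
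$$\sum_i\omega_k(X_k^i)=N,\qquad \sum_i\omega_k(X_k^i)^2=N/\tau .$$
Let $Y_k$ be the rightmost particle of cloud $k$, and let $N_k(x)$ count its particles in $[x,\infty)$. With $\bar\Phi$ the standard normal tail, the conditional mean of this count is given by
$$\bar N_{k+1}(x)=\sum_i\omega_k(X_k^i)\,\bar\Phi\big((x-X_k^i)/\sqrt{s_k}\big).$$
Define $B_k$ by $\bar N_k(B_k)=e^{4\lambda}$, and put
$$G_k=Y_k-B_k,\qquad L_k=B_k-\mu_{k-1},\qquad\sigma_k=L_k/\sqrt H,$$
$$\Theta_k=\sum_{1\le i<k}\theta_i,\qquad V_k=\sum_{i<k}s_i,\qquad d_{j,k}(r)=\sum_{i=j}^{k-1}s_i(r-\Theta_{i+1}).$$
Let $P_k^r$ be the empirical law of cloud $k$, tilted by $e^{(r-\Theta_k)x}$. The corresponding tilt of the law from which cloud $k+1$ is drawn is
$$\bar P_{k+1}^r=P_k^r*\mathcal N(d_{k,k+1}(r),s_k).$$

**Lemma 4.** *With probability at least $1-e^{-\lambda/3}$, for all $1\le j\le k$, $x\in\mathbb R$, $r\ge\Theta_k$ and $u\in\{\lambda,2H\}$,*
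$$|N_k(x)-\bar N_k(x)|\le e^\lambda\min\{\bar N_k(x),N-\bar N_k(x)\}^{1/2}, \tag{A1}$$
$$P_k^r\Big(X>Y_j+d_{j,k}(r)+6\sqrt{u(V_k-V_j)}\Big)\le e^{-u}. \tag{A2}$$

*Proof.* A tail of expected count $e^{-\lambda}$ is empty with probability at least $1-e^{-\lambda}$. On each remaining dyadic range of expected counts, Doob's inequality for the empirical process bounds the failure probability of (A1) by $Ce^{-2\lambda}$. A union bound gives (A1). It implies
$$\bar N_k(Y_k)\ge e^{-3\lambda},\qquad Y_{k+1}\le Y_k+2\sqrt{Hs_k}.$$

For an i.i.d. sample from a law $\eta$, and $p,b\ge0$,
$$\mathbb E\,\frac{\sum_ie^{(p+b)X^i}}{\sum_ie^{pX^i}}\le\frac{\eta(e^{(p+b)x})}{\eta(e^{px})}.$$
Indeed, the left side is $\eta(e^{(p+b)x}\chi)$, where $\chi(x)=N\,\mathbb E(e^{px}+\sum_{i\ge2}e^{pX^i})^{-1}$ is nonincreasing and $\eta(e^{px}\chi)=1$. Chebyshev's association inequality applies.

Consequently, for $r,b$ determined at time $j'$,
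$$P_k^r(e^{bX})\exp\big\{-bY_{j'}-b\,d_{j',k}(r)-b^2(V_k-V_{j'})/2\big\}$$
is a supermartingale in $k\ge j'$ while $\Theta_k\le r$, and it starts below one. Let $r-\Theta_{j'+1}$ and $b$ range over the multiples of $e^{-\sqrt\lambda}/\sqrt{s_{j'}}$ in $[0,3\sqrt{H/s_{j'}}]$. With probability at least $1-e^{-\lambda/2}$, all these supermartingales, for all $j'$, stay below $e^\lambda$.

Given $j,k,r$, put $V=V_k-V_j$. Let $j'$ be the first $i\in[j,k)$ such that
$$s_i\ge Ve^{-\sqrt\lambda}\quad\text{and}\quad(r-\Theta_{i+1})\sqrt{s_i}\le2\sqrt H,$$
or $j'=k$ if there is none. The one-step bound on $Y$ gives $Y_{j'}\le Y_j+d_{j,j'}(r)+\sqrt V$, which suffices if $j'=k$.

Otherwise the grid at $j'$ has mesh at most $1/\sqrt V$. Round $r$ and $b=\sqrt{u/V}$ up to the grid. Since $P_k^r$ increases stochastically with $r$, Markov's inequality gives (A2). ∎

The rest of the appendix is deterministic and takes place on this event. We first record some elementary consequences.

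By Chebyshev's inequality and (A1), the fraction of cloud $k$ farther than $u\sqrt{v_{k-1}}$ from $\mu_{k-1}$ is at most $2u^{-2}+N^{-1/3}$. A fraction $\epsilon$ of the cloud carries weight at most $\sqrt{\epsilon/\tau}$. A median lies within one standard deviation of the mean. These facts give
$$|\mu_k-\mu_{k-1}|\le C(\sqrt{v_{k-1}}+\sqrt{v_k}),\qquad \omega_k(x)\ge\tfrac12e^{\theta_k(x-\mu_k-\sqrt{v_k})}. \tag{A3}$$
For $x\le B_k$, the relative error in (A1) is at most $e^{-\lambda}$. Hence
$$\bar N_{k+1}(x+y)\ge(1-e^{-\lambda})\,\bar N_k(x)\max\{1,\omega_k(x)\}\,\bar\Phi(y/\sqrt{s_k}). \tag{A4}$$
We also have
$$B_{k+1}\ge B_k-2\sqrt{\lambda s_k}. \tag{A5}$$
To see this, it suffices that the sum of $\omega_k$ over the particles above $B_k$ be at least $(1+c)e^{4\lambda}$. This is clear if $\omega_k(B_k)\ge\tau^{-1/2}$. Otherwise those particles contribute at least $cN$ to $\sum\omega_k^2$, and so at least $\sqrt{cN}$ to $\sum\omega_k$.

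To *follow* a point means to iterate (A4) with $y=-2\sqrt{\lambda s_k}$.

### A.2 Bounds valid for every cloud

Let $\ell=\lfloor c_0\sqrt H\rfloor$, with $c_0$ small.

**Lemma 5.** *For $1\le j\le k\le j+\ell$, we have $s_{j-1}\le\sigma_j^2$, $\ \sigma_k\ge\sigma_j/2$, and $V_k-V_j\le4\sigma_k^2$.*

*Proof.* We have
$$\bar N_j\big(\mu_{j-1}-\sqrt{v_{j-1}}+1.1\sqrt{Hs_{j-1}}\big)\ge\tfrac N2\bar\Phi(1.1\sqrt H)\ge e^{4\lambda}.$$
This gives the first claim. In particular, $\sqrt{v_{j-1}}\le CH^{-1/4}L_j$.

Let $V=V_k-V_j>0$. Iterate (A4) from $\mu_{j-1}-\sqrt{v_{j-1}}$ with displacements $s_i\sqrt{H/V}$. The counts stay above $N^{1/2}H^{-C\ell}$, so $B_k\ge\mu_{j-1}+\sqrt{HV}-o(L_j)$.

By (A5), also $B_k\ge B_j-o(\sqrt{HV})$. By (A3) and Cauchy–Schwarz, $|\mu_{k-1}-\mu_{j-1}|\le\frac14\sqrt{HV}+o(L_j)$ if $c_0$ is small. Together these bounds give $L_k\ge\frac12\max(L_j,\sqrt{HV})$. ∎

Outliers can trigger resampling while $\theta_k\sqrt{v_k}$ is tiny. The next lemma shows that this cannot go on for long.

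**Lemma 6.** *Every interval $I$ of $\lambda$ steps contains an $i$ such that $\theta_i\sqrt{v_l}\ge\lambda^{-10}$ for some $l\in[i-1,\max I]$.*

*Proof.* Suppose not. For $l\in I$, both cloud $l$ and its weighted version have mass $1-O(\lambda^{-6})$ within $\lambda^3(\sqrt{v_{l-1}}+\sqrt{v_l})$ of $\mu_l$. Therefore
$$\omega_l(x)=(1+O(\lambda^{-6}))\,e^{\theta_l(x-\mu_l)}.$$
Fix $i\in I$ and place the origin at $\mu_i$. There is $x\ge c/\theta_i$ with $N_i(x)\ge Ne^{-C\theta_ix}$. Otherwise, integrating the tail would give $\sum\omega_i^2<N/\tau$. Since $N_i(x)\ge1$,
$$\bar N_{i+1}(x)\ge\tfrac14N_i(x)e^{\theta_ix}\ge N^c .$$

Follow $x$ to the end of $I$. Both this point and the mean move by $o(x)$, so step $l$ multiplies the count by at least $(1-O(\lambda^{-6}))e^{\theta_lx/2}$. The count cannot exceed $N$. Hence
$$\sum_{l\in I,\,l\ge i}\theta_l\le C\theta_i .$$
This holds for every $i\in I$, so the last slope in $I$ is at most $Ce^{-c\lambda}$ times the first.

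Now let $i$ be the first step and $l$ the last. The bound $\omega_i\le N$ and the one-step bounds on $Y$ and $\mu$ give $Y_l-\mu_l\le2H/\theta_i$. The existence of the point $x$ at step $l$ gives $Y_l-\mu_l\ge c/\theta_l$. Thus $\theta_l\ge c\theta_i/H$, a contradiction. ∎

**Lemma 7.** *For $j\ge1$ and $k\ge\lambda+2$,*
$$\Theta_{j+\ell}-\Theta_j\gtrsim\sqrt H/\sigma_{j+\ell},\qquad V_{j+\ell}-V_j\gtrsim\sigma_j^2, \tag{A6}$$
$$G_k\lesssim\max_{k-\lambda\le i<k}\sqrt{s_i}\lesssim\sigma_k,\qquad\operatorname{diam}(\text{cloud }k)\le H^2\sigma_k. \tag{A7}$$

*Proof.* Let $V=V_{j+\ell}-V_j$, and split the window into blocks of $\lambda+1$ steps. In at least half of the blocks, $\sum v_i\le C\lambda V$. Lemma 6 gives $\Theta_{j+\ell}-\Theta_j\gtrsim\sqrt{H/V}$, and Lemma 5 yields the first bound.

If $V\le\sigma_j^2/\lambda$, follow $B_j$. By (A3), step $i$ multiplies the count by at least $\frac13e^{\theta_iL_j/2}$. So $\Theta_{j+\ell}-\Theta_j\le3H/L_j$, which yields the second bound.

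Call step $i$ a *stall* if $G_{i+1}>y$, where $y=4\sqrt{\lambda s_i}$. In a stall, $Y_{i+1}\le Y_i+y$. Otherwise the Gaussian tails would give
$$\bar N_{i+1}(Y_{i+1}-y)\ge e^{8\lambda}\bar N_{i+1}(Y_{i+1})\ge e^{4\lambda}.$$
Also $\omega_i(Y_i)\le2e^{4\lambda}$, since otherwise $B_{i+1}\ge Y_i$.

Put $E_i=Y_i-\mu_i$. In a stall, Lemma 5 and (A3) now give
$$\sqrt{v_{i-1}}+\sqrt{v_i}\le CH^{-1/4}E_i,\qquad\theta_iE_i\le C\lambda .$$
For consecutive stalls, $E_{i+1}\le(1+CH^{-1/4})E_i$. A run of $\lambda$ stalls would therefore contradict Lemma 6. By (A5), a stall increases $G$ by at most $6\sqrt{\lambda s_i}$. This proves the bound on $G_k$ for $k>\lambda$.

Finally, $\omega_k(Y_k)\ge1/\tau$, while $\omega_k(\mu_{k-1}-C\sqrt{v_{k-1}})\le\tau^{-1/2}$ for a suitable $C$. Hence $\theta_k\ge c/L_k$. The weight below $\mu_{k-1}-CHL_k$ is then at most $N^{-2}$, and (A1) bounds the diameter of the next cloud by $CHL_{k+1}$. ∎

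### A.3 Localization of the tilted clouds

Move the time origin to step $\lambda+2$. Redefine $B_0$ as the leftmost particle, leaving $L_0$ and $\sigma_0$ unchanged. Then $G_0=Y_0-B_0\le H^2\sigma_0$. Set
$$m_k(r)=\min_{0\le j\le k}\{B_j+d_{j,k}(r)\},$$
and let $j_k(r)$ be the largest minimizer. It is nondecreasing in $k$ and in $r$, and $j_i(r)=j_k(r)$ for $j_k(r)\le i\le k$.

The profile is the right derivative of this concave function:
$$g_k(p)=V_k-V_{j_k(\Theta_k+p)}.$$
Since $m_{k+1}=\min(m_k+d_{k,k+1},B_{k+1})$, it satisfies part (a) of the proposition.

**Lemma 8.** *Let $r\ge\Theta_k$, $b>0$ and $j=j_k(r-b)$. All but $e^{-\lambda/3}$ of the mass of $P_k^r$ lies in an interval that contains $m_k(r)$ and has length*
$$\lesssim1/b+b(V_k-V_j)+G_j.$$

*Proof.* The upper end comes from (A2). It remains to show that
$$P_k^r\big(X<m_k(r-b)-\lambda/b\big)\le e^{-\lambda/2}. \tag{A8}$$

Let $\nu_0$ be the counting measure of cloud $0$. Obtain $\nu_{i+1}$ by multiplying $\nu_i$ by $\omega_i$ and convolving with $\mathcal N(0,s_i)$. Then replace the part on $[B_{i+1},\infty)$ by the multiple of the actual cloud there that has the same mass.

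A multiplicative comparison of upper tails extends to integrals of nonnegative nondecreasing functions. By induction and (A1), the upper tails of $\nu_i$ equal $(1+O(ie^{-\lambda}))N_i$. It is therefore enough to bound the probability in (A8) for the tilt of $\nu_k$.

Put $r'=r-b$ and $x_i=m_k(r')-d_{i,k}(r')$, so that $x_i\le B_i$. Let $\rho_i$ be the measure $e^{(r'-\Theta_i)x}\nu_i(dx)$, written in the coordinate $y=x_i-x$. Initially it is supported on $y\le0$. Up to constant factors, each step convolves it with a centred Gaussian and then modifies it on $y\le0$.

We claim that, for every $c>0$, the signed measure $\rho_i-cy\,dy$ is nonnegative to the left of some point and nonpositive to its right. Gaussian convolution fixes the function $cy$ and preserves this sign pattern, by its variation-diminishing property [8]. Modification on $y\le0$ also preserves it. The claim follows by induction.

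Thus the density of $\rho_k$, divided by $y$, is nonincreasing on $y>0$. After the further tilt by $e^{-by}$, the conditional law on $y>0$ is stochastically smaller than a Gamma law with shape $2$ and rate $b$. Its mass beyond $\lambda/b$ is at most $(1+\lambda)e^{-\lambda}$, which proves (A8). ∎

**Lemma 9.** *Let $k\ge H^{10}$, $r\ge\Theta_k-H^{1/4}/\sigma_k$ and $j=j_k(r)$. Then $V_k-V_j\lesssim\sigma_k^2$, and $\sigma_i\lesssim\sigma_k$ for $j\le i\le k$. If $k-j\ge H^{10}$, then also $G_j\lesssim\sigma_k/H$.*

*Proof.* By Lemma 5 we may assume $k-j\ge10\ell$. Write $U_i=V_i-V_j$. Since $j$ is a minimizer, $B_j+d_{j,i}(r)\le Y_i$. Bounding $Y_i$ by (A2), with slope $\Theta_i$ and $u=2H$, gives
$$U_i\,(r-\Theta_i)\le G_j+C\sqrt{HU_i},\qquad j\le i\le k. \tag{A9}$$
By (A6), $r\ge\Theta_{k-\ell}$. For $j+\ell\le i\le k-2\ell$, (A6) and (A9) therefore give
$$\sigma_j\lesssim\sqrt{U_i}\lesssim\sigma_{i+\ell}\big(1+G_j/\sqrt{HU_i}\big).$$

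If $k-j<H^{10}$, then $j\ge1$, and the last bracket is $\lesssim1$ by (A7).

If $k-j\ge H^{10}$, the bracket is $\lesssim H^{3/2}$, so $\sigma_{i+\ell}^2\gtrsim H^{-3}\sigma_j^2$ throughout. Summing (A6) gives $U_{k-2\ell}\ge H^6\sigma_j^2\ge H^2G_j^2$. So the bracket is bounded at $i=k-2\ell$.

In both cases Lemma 5 gives $U_k\lesssim\sigma_k^2$. The bound on $\sigma_i$ follows from (A6) and Lemma 5. ∎

### A.4 Properties of the profile

**Upper bounds.** Apply Lemmas 8 and 9 with $b=1/\sigma_k$. The exceptional mass is harmless because of the diameter bound. For $k\ge H^{10}$ and all $p\ge0$,
$$|K_k'(p)-m_k(\Theta_k+p)|\lesssim\sigma_k,\qquad K_k''(p)\lesssim\sigma_k^2,\qquad g_k(0)\lesssim\sigma_k^2. \tag{A10}$$
Hence $v_k\lesssim\sigma_k^2$, and $\theta_k\gtrsim1/\sigma_k$ by (3). Also
$$\int_0^\infty g_k=B_k-m_k(\Theta_k)=(1+o(1))L_k .$$
Insert the bound on $v_k$ into (A7). For $k\ge3H^{10}$, every minimizer covered by Lemma 9 then satisfies $G_j\lesssim H^{-1/4}\sigma_k$.

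**Variances.** Let $b=H^{1/20}/\sigma_k$ and $r=\Theta_k+p$, with $p\ge0$. Put $j_1=j_k(r-b)$ and $j_2=j_k(r+b)$. Let $j_3$ be the last $i\le k$ with $V_i-V_{j_2}\le\lambda^2/b^2$.

For $j_3<i\le k$, minimality of $j_2$ gives
$$B_i\ge B_{j_2}+d_{j_2,i}(r)+b(V_i-V_{j_2}).$$
By (A2), both $P_i^r$ and $\bar P_i^r$ therefore give mass at most $2e^{-\lambda}$ to $[B_i,\infty)$.

Apply (A1) to the nondecreasing functions $e^{(r-\Theta_i)\min(x,B_i)}\mathbf 1_{x\ge y}$, for $y\le B_i$. It shows that the distribution functions of these two laws differ by $O(e^{-\lambda})$. By the diameter bound, their variances differ by at most $e^{-\lambda/2}\sigma_k^2$. Summing over $i$,
$$K_k''(p)=\operatorname{Var}P_{j_3}^r+V_k-V_{j_3}+O(\sigma_k^2/H).$$

Let $\delta=V_{j_3}-V_{j_1}+b^{-2}$. Apply Lemma 8 at time $j_3$, with $\delta^{-1/2}$ in place of $b$. The relevant minimizer lies in $[j_1,j_2]$, so $\operatorname{Var}P_{j_3}^r\lesssim\delta$. We conclude that
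$$K_k''(p)\ge g_k(p+b)-o(\sigma_k^2), \tag{A11}$$
$$|K_k''(p)-g_k(p)|\lesssim g_k(p-b)-g_k(p+b)+H^{-1/10}\sigma_k^2. \tag{A12}$$

**Lower bounds.** Since $\int_0^\infty pK_k''=H$, we have $Y_k-K_k'(p)\le H/p$. With (A10), this gives $\int_0^{2H/L_k}g_k\ge L_k/3$. As $g_k\lesssim\sigma_k^2$ is nonincreasing,
$$g_k(H^{1/3}/\sigma_k)\ge\sigma_k^2/8 .$$
Then (A11) and (3) give $\theta_k\le3\beta/\sigma_k$ and $v_k\ge\sigma_k^2/9$.

**First moment.** Recursion (a) now implies $\sigma_k\lesssim\sigma_{k-1}$, and so $s_{k-1}\gtrsim\alpha\sigma_k^2$. By (A9) with $i=k$, we have $T_k\lesssim H^{3/4}/\sigma_k$. Thus (A10) gives
$$\int pg_k=T_kK_k'(T_k)-K_k(T_k)+o(H)=H-\operatorname{Ent}\big(P_k^{\Theta_k+T_k}\big)+o(H),$$
where Ent is the Shannon entropy. Up to mass $e^{-\lambda/3}$, this law is carried by the particles above $B_k-\lambda^C\sigma_k$.

The sampling law is a Gaussian convolution. By the Neyman–Pearson lemma, $\bar\Phi^{-1}(\bar N_k/N)$ is therefore Lipschitz with constant $s_{k-1}^{-1/2}$. The number of those particles is consequently at most $\exp(\lambda^CH^{3/4})$. The entropy is $o(H)$, as required.

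**Regular steps.** Write $g_{k+1}(0)=g_k(0)+s_k-e_k$, where
$$e_k=V_{j_{k+1}(\Theta_{k+1})}-V_{j_k(\Theta_k)}\ge0 .$$
Taking logarithms, and using Lemma 5 and $s_k\lesssim\alpha g_k(0)$, gives $\sum e_k/g_k(0)\lesssim1$ over any $\sqrt H$ steps.

Within $H^{1/10}$ steps on either side of $k$, we have $\sigma_i\lesssim\sigma_k$, and $\Theta$ moves by more than $2b$. Monotonicity of the minimizers gives
$$g_k(-b)-g_k(2b)\le\sum_{|i-k|\le H^{1/10}}e_i .$$
The right side exceeds $H^{-1/10}\sigma_k^2$ for only $\lesssim H^{1/5}$ of any $\sqrt H$ steps. At all other steps, (A12) gives $K_k''=(1+o(1))g_k(0)$ on $[0,2\theta_k]$. Together with (3), this proves (d).

**Scales.** By Lemma 5, some regular step among the last $\ell$ has $v_i\le C\sigma_k^2$. Hence
$$g_k(0)\le g_i(0)+V_k-V_i\le C\sigma_k^2 .$$
By (a) and (d), $g_k(0)$ grows by at most a constant factor in $\sqrt H$ steps. With Lemma 5, this completes (b) and (c). ∎

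## Appendix B. Proof of Lemma 3

Within an epoch, the likelihood of a particle at $x$ is $\Lambda_x(t)=e^{xW_t-x^2t/2}$.

**Lemma 10.**

1. *An epoch started from a state with $R\le1$ lasts at least $c$ with probability at least $1/4$.*
2. *If half of a new cloud lies in $[-2,2]$, each particle with $|X^i|\ge H$ satisfies $\mathbb E\sup_tNw_t^i\le CH$. Consequently $\mathbb ER_1^2\le CH^2R_0^2$ from every state.*

*Proof.* (1) With probability at least $1/4$, the cloud has second moment at most $4$, and $|W_t|\le C\sqrt{t\log\log(9/t)}$ on $(0,1]$. Treating $t\ge x^{-2}$ and $t<x^{-2}$ separately gives $\Lambda_x(t)^2\le C(1+|x|)$ for $t\le1$. By uniform integrability, the cloud averages of $\Lambda$ and $\Lambda^2$ tend uniformly to one as $t\to0$.

(2) On $[-2,2]$ we have $\Lambda_y\ge\min(\Lambda_{-2},\Lambda_2)$. For $y=\pm2$ and $|x|\ge H$, the variable $\sup_t\log(\Lambda_x/\Lambda_y)$ is exponential with rate $(x+y)/(x-y)\ge1-C/H$. Since $Nw^i\le N$, integrating its tail gives the first bound. The second follows by scaling the cloud to have second moment one. ∎

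### B.1 States that are not near

Scale so that $\mu=1$ and $v<c_*$. Call a new particle *inner* if $|X^i-1|\le H^2$, and *outer* otherwise. Let $\mathcal G$ be the event
$$N^{-1}\sum_i\min\{(X^i-1)^2,H^4\}\le3c_* .$$
Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le CH^4v/N$. Every weight is at most $(\tau N)^{-1/2}$, so
$$U_1\le1+CN^{1/4}\Big(N^{-1}\sum_i(X^i-1)^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $\mathbb E[U_1;\mathcal G^c]=o(\alpha)v$.

On $\mathcal G$, the ESS bound shows that the inner particles carry at least half the weight throughout the epoch. It also keeps their weighted mean $\tilde\mu_t$ in $[1/2,3/2]$. With $\tilde v_t$ their weighted variance, Itô's formula gives
$$d\tilde\mu_t=\tilde v_t\,(dW_t-\tilde\mu_t\,dt).$$
The outer particles have expected fraction at most $2v/H^4$ and contribute at most $2v/H^2$ to the mean of $|X-1|$. Hence $\mathbb E[\tilde\mu_0;\mathcal G]\le1+Cv/H^2$.

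The sampling density is at most $(\alpha v)^{-1/2}$. With probability $1-o(1)$, every interval of length $c\sqrt{\alpha v}$ therefore contains at most $\tau N/16$ particles. This forces $\tilde v_t\ge c\alpha v$ throughout the epoch. By Lemma 10(1), at the end $T$ of the epoch,
$$\mathbb E[\tilde\mu_T;\mathcal G]\le1-c\alpha v .$$

Let $O=\sum_{\text{outer}}w_T^i(X^i-1)^2$. Lemma 10(2) gives $\mathbb E[O;\mathcal G]\le CHv$. On $\mathcal G$, we have $|\mu_1-\tilde\mu_T|\le2O/H^2$ and $v_1\le H^4+O$, so $U_1\le\tilde\mu_T+3O/H^2$. Altogether, $\mathbb EU_1\le1-c\alpha v+o(\alpha)v\le1$. ∎

### B.2 Near states

Scale so that $R_0=1$, whence $s_0\ge c\alpha$. Put
$$t^*=e^{\sqrt\lambda},\qquad b(t)=\frac{H^{1/20}}{1+t/\sqrt H}.$$
Let $\nu$ be the first resampling at which $R^2>b(t)$, or $t\ge t^*$, or $\lfloor H\rfloor$ epochs have elapsed. We show that
$$\mathbb P(R_\nu^2\le H/t^*)\ge9/10. \tag{B1}$$
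This suffices. Indeed, Lemma 10(2) gives $\mathbb ER_\nu^2\le H^4$, and so $\mathbb E(U_\nu/U_0)\le H^6$. By Cauchy–Schwarz,
$$\mathbb E(U_\nu/U_0)^{\kappa_1}\le o(1)+e^{0.6}/\sqrt{10}<2/3 .$$

The estimates below run up to the $\nu$th resampling or time $3t^*$, whichever comes first. Unless stated otherwise, they hold with probability $1-o(1)$.

**Epochs.** Partition $[0,3t^*]$ into intervals of length about $c/b(t)$. By Lemma 10(1), each contains at most $\lambda$ resamplings. There are thus at most $H^{3/5}$ epochs.

By (1), all particles satisfy $|X^i|\le N$, and so all epochs last at least $N^{-3}$. A union bound over dyadic durations gives $(\Delta W)^2/\Delta t\le\lambda$ for every epoch, and for every initial part of an epoch of length at least $N^{-3}$.

**The filter without sampling.** Let $\bar\pi_t$ follow the exact Bayes updates from the initial state $\pi_0$, with the same Gaussian convolutions at the same times as the particle filter. Each atom $x$ of $\pi_0$ evolves by the Kalman–Bucy equations into $\mathcal N(\varphi_tx+\xi_t,\Gamma_t)$, where
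$$d\Gamma=-\Gamma^2dt,\qquad d\varphi=-\Gamma\varphi\,dt,\qquad d\xi=\Gamma(dW-\xi\,dt).$$
Initially $(\Gamma,\varphi,\xi)=(s_0,1,0)$, and $\Gamma$ jumps by $s_k$ at the $k$th resampling. The likelihood of the atom is
$$\exp\Big\{xM_t-\tfrac12x^2I_t+\int_0^t\xi\,dW-\tfrac12\int_0^t\xi^2\Big\},$$
where $M_t=\int_0^t\varphi\,(dW-\xi\,dt)$ and $I_t=\int_0^t\varphi^2$.

Since $\Gamma_t\ge(s_0^{-1}+t)^{-1}$, we have $\varphi_t\le(1+s_0t)^{-1}$. For any $\delta>0$, $\Gamma_t$ is at most $1/\delta$ plus the jumps made in the last $\delta$ units of time. The choice $\delta=H^{1/4}/b(t)$ gives $\Gamma_t\le H^{-1/5}b(t)$.

The process $e^{\xi^2/(4\Gamma)}$ decreases at jumps and has drift at most $C\Gamma$. As $\int\Gamma\le H^{2/5}$, the maximal inequality gives $\xi_t^2\le4\Gamma_t\log H$.

For $t\ge2$ we have $I_t\ge1$ and $|\int\varphi\,dW|\le\lambda I_t$. While $\varphi\ge e^{-\lambda}$ we have $\int\Gamma\le\lambda$, and the later part of $\int\varphi|\xi|$ is negligible. Cauchy–Schwarz thus gives $|M_t/I_t|\le3\lambda$.

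Reweighting by a decreasing function of $|x-x_0|$ cannot increase the second moment about $x_0$. Taking $x_0=M_t/I_t$, we obtain
$$\bar\pi_t(x^2)\le C\lambda^2(\varphi_t^2+\Gamma_t)=o(b(t)),\qquad t\ge2. \tag{B2}$$
By Jensen's inequality, the total likelihood $\bar Z_t$ is at least $N^{-o(1)}$ throughout. With probability at least $0.99$, it is at least $c$ on $[0,2]$.

**Sampling error.** Let $\pi_t$ be the weighted cloud and $Z_t$ its likelihood estimate. We compare the two filters at the resampling times, and at time $2t^*$ if no resampling occurs in $[t^*,3t^*]$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, each resampling changes the distribution function by at most $N^{-0.49}$. Propagate the indicator of a half-line backwards through the later updates. The result is log-concave, hence unimodal, and bounded by $e^{\lambda H^{3/5}}=N^{o(1)}$. The same bound holds for $Z_t$.

Telescoping and using the lower bound on $\bar Z_t$, we find that $Z_t\sim\bar Z_t$. The distribution functions of $\pi_t$ and $\bar\pi_t$ differ by at most $N^{-0.47}$. This transfers (B2) to the particles with $|x|\le N^{1/10}$.

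Every kernel displacement is at most $H$, so any other particle has all its ancestors beyond $N^{1/10}/2$. For $t\ge2$, the likelihood along its ancestral line is at most $N^{o(1)}e^{-N^{1/5}/8}$. The sum over particles of $Z_tw_t^i$ divided by the ancestral likelihood is a martingale of mean one, so it stays below $H$. These particles are therefore negligible, and $\pi_t(x^2)<b(t)$ for $t\ge2$.

For $t\le2$, use the supermartingale $Z_t\pi_t(x^2)(1+\alpha)^{-k}$, where $k\lesssim H^{1/20}$ counts the resamplings. Since $Z_t\ge c$, it gives $\pi_t(x^2)\le C<b(t)$ with probability at least $0.95$.

**Conclusion.** With probability at least $0.95-o(1)$, the block ends only because $t\ge t^*$. If it ends by time $3t^*$, then $R_\nu^2\le b(t^*)$.

Otherwise the bound holds at time $2t^*$. The remaining likelihood is a decreasing function of $|x-x_0|$, where
$$|x_0|=\frac{|W_t-W_{2t^*}|}{t-2t^*}\le\frac{\lambda}{\sqrt{t^*}}.$$
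Hence $R_\nu\le\sqrt{b(2t^*)}+2|x_0|$. This proves (B1). ∎

## References

1. Carmier, P., Kyrgyzov, O., Cournède, P.-H.: A critical analysis of resampling strategies for the regularized particle filter. arXiv:1705.04219 (2017)
2. Chen, Y., Gerber, M., Andrieu, C., Douc, R.: Self-organizing state-space models with artificial dynamics. arXiv:2409.08928 (2024)
3. Chopin, N.: A sequential particle filter method for static models. Biometrika **89** (2002)
4. Crisan, D., Míguez, J.: Nested particle filters for online parameter estimation in discrete-time state-space Markov models. Bernoulli **24** (2018)
5. Gerber, M., Douc, R.: A global stochastic optimization particle filter algorithm. Biometrika **109** (2022)
6. Gerber, M., Heine, K.: Online inference with multi-modal likelihood functions. Ann. Statist. **49** (2021)
7. Kantas, N., Doucet, A., Singh, S.S., Maciejowski, J., Chopin, N.: On particle methods for parameter estimation in state-space models. Statist. Sci. **30** (2015)
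8. Karlin, S.: Total Positivity. Stanford University Press (1968)
9. LeGland, F., Oudjane, N.: Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. Ann. Appl. Probab. **14** (2004)
10. Liu, J., West, M.: Combined parameter and state estimation in simulation-based filtering. In: Sequential Monte Carlo Methods in Practice. Springer (2001)
11. Meyn, S.P., Tweedie, R.L.: Markov Chains and Stochastic Stability. Springer (1993)
12. Musso, C., Oudjane, N., LeGland, F.: Improving regularised particle filters. In: Sequential Monte Carlo Methods in Practice. Springer (2001)
13. Neher, R.A., Hallatschek, O.: Genealogies of rapidly adapting populations. Proc. Natl. Acad. Sci. USA **110** (2013)
14. Roberts, M.I., Schweinsberg, J.: A Gaussian particle distribution for branching Brownian motion with an inhomogeneous branching rate. Electron. J. Probab. **26** (2021)
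15. Tsimring, L.S., Levine, H., Kessler, D.A.: RNA virus evolution via a fitness-space model. Phys. Rev. Lett. **76** (1996)
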